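# The Expected Hypervolume Improvement to Full Relative Precision in Sublinear Amortized Time

Claude

*Autonomous unpublished manuscript*

**Abstract** For two or three objectives, the expected hypervolume improvement (EHVI) of a front with $n$ points can be evaluated in time $O(n)$ once the front is sorted or decomposed. This paper shows that the linear cost need not be paid for every evaluation, even if each value, however small, must have relative error at most $2^{-b}$. The predictions are independent Gaussians, the inputs are $b$-bit fixed-point numbers, and the following bounds omit factors polynomial in $b$. For two objectives, any online sequence of $Q$ evaluations takes time $n+Q$ instead of $nQ$. If the front changes between evaluations, the amortized time per operation is $n^{\varepsilon}$, for any fixed $\varepsilon>0$. For three objectives and a fixed front, the expected time is $n^{1+\varepsilon}+Qn^{1/2+\varepsilon}$. Lowering the exponent $1/2$ while keeping the first term near-linear would give a polynomial improvement for Hopcroft's point–line incidence problem on integer inputs.

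## Introduction

*Bayesian Global Optimization* (BGO) goes back to work of Mockus and Žilinskas in the 1970s [14]. It models an expensive function as a Gaussian random field and samples where the expected improvement is largest. With several objectives, a standard counterpart of this criterion is the *Expected Hypervolume Improvement* (EHVI) [5]. Emmerich, Yang, Deutz, Wang and Fonseca [6] proved that the bicriteria EHVI of $n$ points has time complexity $\Theta(n\log n)$, and $\Theta(n)$ if the points are sorted.

These bounds concern a single evaluation. One iteration of BGO asks for many values on the same front, and $Q$ values cost time proportional to $nQ$. Moreover, the values are often so small that optimizers work with their logarithms [1]. A faster method should therefore guarantee a small *relative* error, since an absolute error bound gives no correct digit in the tails.

This paper gives such methods for fixed-point inputs. For two objectives the product $nQ$ becomes the sum $n+Q$, up to a factor polynomial in the number of bits. Sublinear amortized bounds are also obtained for changing bicriteria fronts and for three objectives. The main observation is geometric. Two Gaussian level surfaces that nearly touch the front in the same places must nearly coincide on most of those places. Sums computed for one prediction can then be reused for the other.

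Section "Expected Hypervolume Improvement" recalls the definitions. Section "Efficient Computation" states the results, reviews earlier work, gives the reduction from Hopcroft's problem and derives the algorithms. Section "Numerical Example" illustrates the role of relative error. Section "Application Notes and Further Reading" comments on practical use, and section "Summary and Outlook" lists open questions.

## Expected Hypervolume Improvement

All $m$ objectives are minimized, and $m$ is a constant. Let $Y$ be a set of $n$ mutually non-dominated points, strictly below a reference point $\mathbf r$ in every coordinate. Let $\mathcal N$ be the set of all $\mathbf z\le\mathbf r$ that are not weakly dominated by a point of $Y$. A prediction is a vector $\mathbf F$ of independent Gaussian variables $F_j$ with means $\mu_j$ and standard deviations $\sigma_j\ge0$. Its hypervolume improvement is the volume of $\{\mathbf z\in\mathcal N:\mathbf F\le\mathbf z\}$. Hence

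$$\mathrm{EHVI}(\mu,\sigma)=\int_{\mathcal N}\prod_{j=1}^m\Pr(F_j\le z_j)\,d\mathbf z. \tag{1}$$

Put $e_j(t)=\mathrm E\max(0,t-F_j)$ and $e(\mathbf p)=\prod_je_j(p_j)$. Then $e(\mathbf p)$ is the integral of the same integrand over the orthant below $\mathbf p$.

Suppose that $\mathcal N$ is partitioned, up to null sets, into $M$ boxes of positive volume, possibly unbounded from below. A box $[\mathbf l,\mathbf u]$ contributes $\prod_j(e_j(u_j)-e_j(l_j))$, where $e_j(-\infty)=0$. Multiplying out gives

$$\mathrm{EHVI}=T(P^+)-T(P^-),\qquad T(P)=\sum_{\mathbf p\in P}e(\mathbf p), \tag{2}$$

where the multisets $P^\pm$ together contain at most $2^mM$ box corners. The orthant below any corner lies in $\mathcal N$ up to a null set, so every summand is at most the EHVI. Consequently, **a relative error $2^{-b-m}/M$ in both $T(P^\pm)$ gives a relative error at most $2^{-b}$ in the EHVI.**

For $m=2$ we use the $n+1$ stripes of [6]. Sort $Y$ by decreasing first coordinate, and put $y_1^{(0)}=r_1$ and $y_2^{(n+1)}=r_2$. Then

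$$P^+=\{(y_1^{(i-1)},y_2^{(i)}):1\le i\le n+1\},\qquad P^-=Y.$$

Within each of these sets, no two points share a coordinate. For $m=3$, a partition into $O(n)$ boxes can be computed in time $O(n\log n)$ [16]. Its finite coordinates are taken from $Y$ and $\mathbf r$, and ties can be broken symbolically.

With $s=|t-\mu_j|/\sigma_j$, a substitution in the Gaussian integral gives

$$e_j(t)=\max(0,t-\mu_j)+\frac{\sigma_j}{\sqrt{2\pi}}R(s)e^{-s^2/2},\qquad R(s)=\int_0^\infty ue^{-su-u^2/2}\,du. \tag{3}$$

The second summand is absent if $\sigma_j=0$. Since $su+u^2/2\le1$ for $0\le u\le1/(1+s)$, we have

$$\frac1{6(1+s)^2}\le R(s)\le1. \tag{4}$$

## Efficient Computation

The following notation is used throughout.

| Symbol | Type | Description |
|---|---|---|
| $b$ | $\mathbb N$ | Number of bits of inputs and answers |
| $Y,\mathbf r$ | $(\mathbb Z^m)^n,\ \mathbb Z^m$ | Front and reference point |
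| $\mu,\sigma$ | $\mathbb Z^m,\ \mathbb N_0^m$ | Parameters of one prediction |
| $M$ | $\mathbb N$ | Number of boxes |
| $Q$ | $\mathbb N$ | Number of evaluations |

All input numbers, including finite box coordinates, are integers of absolute value below $2^b$. Fixed-point numbers reduce to this case by scaling. In particular, $\log n$ and $\log M$ are $O(b)$.

An *evaluation* receives $(\mu,\sigma)$ and returns the EHVI with relative error at most $2^{-b}$. Evaluations arrive online, and each may depend on the earlier answers. Time is counted on a real RAM with the exponential function. The bounds include all preprocessing, and a single evaluation may take longer than the average.

**Theorem 1.** *For $m=2$ and a fixed front, any $Q$ evaluations can be performed deterministically in total time $(n+Q)\,b^{O(1)}$. The same bound holds for bit operations, with answers in floating-point form.*

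Up to the factor $b^{O(1)}$, this is the size of the input and output.

**Theorem 2.** *Let $m=2$ and fix $\varepsilon>0$. Start with an empty front, and let $n$ be a known bound on its size. An update either deletes a point, or inserts a non-dominated point and removes the points it dominates. Any sequence of $U$ updates and $Q$ evaluations can be performed deterministically in time $(U+Q)\,n^\varepsilon b^{O(1)}$.*

**Theorem 3.** *Fix $m\ge3$ and $\varepsilon>0$. Given a partition of $\mathcal N$ into $M$ boxes, any $Q$ evaluations can be performed in expected time*

$$\bigl(M^{1+\varepsilon}+Q\,M^{1-1/(m-1)+\varepsilon}\bigr)\,b^{O(1)}.$$

*The error bound holds with certainty. For $m=3$ the expected time is $(n^{1+\varepsilon}+Qn^{1/2+\varepsilon})\,b^{O(1)}$.*

### State of the Art

Summing over boxes costs $\Theta(M)$ per evaluation [17], which is $\Theta(n)$ for $m=2$ [6] and for $m=3$ [16]. Deng et al. [4] express the EHVI as an ordinary hypervolume improvement after a change of coordinates. With Chan's algorithm [2] this gives time $n^{m/3}\operatorname{polylog}n$ for $m\ge4$. All these methods process the whole front for every prediction. For $m\ge4$, Theorem 3 improves on the box sum, but not in general on $n^{m/3}$.

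The fast Gauss transform [9] evaluates Gaussian sums from moments, with an absolute error bound. Dual-tree variants control the relative error adaptively [12]. The closest earlier work concerns softmax attention. Gupta et al. [10] discard terms far below the largest one, replace the exponential by a polynomial and obtain the moments by range searching. Huang and Chen [11] sum over a convenient superset of the relevant terms, and reach polylogarithmic query time for linear exponents in the plane. Both ideas are used below. Our exponents are quadratic, however, and linearizing them leads to dimension $2m\ge4$. The new ingredient is the way in which the supersets are found and reused.

The powers of $M$ in Theorem 3 are familiar from range *emptiness* searching; see Sharir and Shaul [15]. Here sums over the points close to an empty range are needed as well.

We first show what stands in the way of extending Theorem 1 to three objectives. Hopcroft's problem asks whether any of $n$ points lies on any of $Q$ lines. It can be solved in time $O((nQ)^{2/3}+(n+Q)\log(n+Q))$ [3], and $\Omega((nQ)^{2/3})$ is a lower bound for partitioning algorithms [7]. Squaring the equation of a line, as done below, is a known device; see [8].

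**Theorem 4.** *Consider $n$ distinct points and $Q$ lines in the plane, given by integers of absolute value at most $2^\beta$. In time $(n+Q)\beta^{O(1)}$ one can construct a three-objective front with $O(n)$ points and one prediction per line, with $b=O(\beta)$, such that the EHVI of a prediction, known within a factor of two, decides whether its line contains a point.*

*Proof.* Let $B=2^\beta$, where we may assume that $\beta$ exceeds a large constant. Map each point $(u,v)$ to

$$\zeta=(u,v,-u-v),\qquad \tilde\zeta=\zeta-(0,0,4B^{-7}\|\zeta\|^2).$$

Let $Z$ be the set of all $-\tilde\zeta$, and put $\mathbf r=(3B,3B,3B)$. Partition the region not dominated by $-Z$, with reference point $(9B,9B,9B)$, into $O(n)$ boxes. Let $V$ be the set of their upper corners, and let $Y$ be the non-dominated subset of $-V$.

Up to null sets, $Y$ dominates exactly the points $\mathbf z\ge(-9B,-9B,-9B)$ that lie below no point of $Z$. So $\mathcal N$ is the union of the orthants below the points of $Z$ and below the three permutations of $(-9B,3B,3B)$. Call these $n+3$ points *apexes*.

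For the line $l(u,v)=l_0+l_1u+l_2v=0$, define

$$\theta=2Bl_0(l_1,l_2,0),\qquad \alpha=4B^3(1,1,1)+B\,(l_1^2-l_1l_2,\ l_2^2-l_1l_2,\ l_1l_2).$$

Then $|\theta_j|\le2B^3\le\alpha_j\le6B^3$. Choose $\mu_j=(B^{10}+\theta_j)/(2\alpha_j)>3B$ and $\sigma_j=(2\alpha_j)^{-1/2}$. The function $G(\mathbf z)=\sum_j\alpha_j(\mu_j-z_j)^2$ satisfies

$$G(-\mathbf w)-G(\mathbf 0)=\sum_j\bigl((B^{10}+\theta_j)w_j+\alpha_jw_j^2\bigr).$$

At $\mathbf w=\tilde\zeta$, the right side equals

$$B\,l(u,v)^2-Bl_0^2+\alpha_3(\tilde\zeta_3^2-\zeta_3^2),$$

and the last term has absolute value at most $720/B\le1$. At the three other apexes the right side is at least $3B^{11}-30B^4\ge B$. Thus the minimum of $G-G(\mathbf 0)+Bl_0^2$ over the apexes is at most $1$ if the line contains a point, and at least $B-1$ otherwise.

Rounding $\mu$ and $\sigma$ to $O(\beta)$ binary places changes $G$ by at most $1$ at each apex. The EHVI lies between the maximum and the sum of $e$ over the apexes. By (3) and (4),

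$$|\ln\mathrm{EHVI}+\min G|=O(\beta).$$

This error is smaller than $B/4$, so the two cases can be told apart. Scaling makes all inputs integers with $O(\beta)$ bits. $\square$

Suppose that three objectives admitted time $(n^{1+\delta/2}+Qn^{1/2-\delta})b^{O(1)}$ for some $0<\delta\le1/2$. For $Q=n^{1/2+\delta}$, Hopcroft's problem could then be solved in time $n^{1+\delta/2}\beta^{O(1)}$, whereas $(nQ)^{2/3}=n^{1+2\delta/3}$. This is a barrier to improving Theorem 3, not an unconditional lower bound.

### Reduction to Windows

By (2), it suffices to compute $T(P)$ with relative error $2^{-\ell}$ for a suitable $\ell=O(b)$. Constant factors in the error are absorbed by increasing $\ell$.

**Blocks.** A dyadic interval is a set $I=\{k2^i,\dots,(k+1)2^i-1\}\subseteq\{-2^b,\dots,2^b-1\}$. A *block* is a product of $m$ dyadic intervals. Every point lies in $(b+1)^m$ blocks.

Call $I$ admissible for $\mu_j$ if $|I|=1$ or if its distance from $\mu_j$ is at least $64|I|$. The maximal admissible intervals partition the coordinate range. There are $O(1)$ of each length, because the parent of such an interval, if it has one, is not admissible. A prediction therefore splits $P$ among $O(b^m)$ blocks. All summands are nonnegative, so the blocks can be treated separately.

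Fix a nonempty block $I_1\times\dots\times I_m$ of this partition, and let $P$ now denote its $N$ points. Measure a local coordinate $x_j\ge0$ from the end of $I_j$ nearest to $\mu_j$. Then $|t-\mu_j|=a_j+x_j$ on $I_j$, where $a_j$ is the distance from $\mu_j$ to $I_j$.

Insert (3) and multiply out. After dropping terms that vanish identically, $T(P)$ is a sum of at most $2^m$ expressions

$$\sum_{\mathbf p\in P}\rho(\mathbf p)e^{-G(\mathbf p)},\qquad G=\sum_{j\in J}\frac{(a_j+x_j)^2}{2\sigma_j^2},\quad J\subseteq\{1,\dots,m\}. \tag{5}$$

Here $\rho$ is the product of the factors $\sigma_jR(s_j)/\sqrt{2\pi}$ for $j\in J$ and $a_j+x_j\ge1$ for $j\notin J$. By (4), $\rho$ lies between $2^{-O(b)}$ and $2^{O(b)}$.

**Lemma 1.** *In time $b^{O(1)}$ one can compute a polynomial of degree $O(b^2)$ that approximates $\rho$ on the block with relative error $2^{-\ell}$.*

*Proof.* By (4), it suffices to approximate $R$ with absolute error $2^{-\Omega(k)}$ for a sufficiently large $k=O(b)$. By admissibility, the argument $s$ lies in $[s_0,2s_0]$, where $s_0=a_j/\sigma_j$.

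Cut the integral in (3) at $u_0=k/\max(1,s_0)$. The omitted part is at most $e^{-su_0-u_0^2/2}\le e^{-k}$. On $[0,u_0]$ we have $su+u^2/2\le2k+k^2/2$. For $0\le y\le y_0$, the Taylor polynomial of $e^{-y}$ of any degree $D\ge6y_0$ has error at most $2^{-D}$. Substitute such a polynomial with $D=O(k^2)$, and integrate term by term. $\square$

**Moments.** The *moments* of $X\subseteq P$ are the sums over $X$ of all monomials in the local coordinates, up to a degree fixed in advance. They give the exact sum over $X$ of any polynomial within that degree. If $G$ is constant on the block, the moments of $P$ suffice for (5).

Otherwise there is some $j\in J$ with $H=|I_j|>1$. Call this coordinate $z$, the *vertical* one, and collect the others in the *base point* $\mathbf x$. With $\gamma=a_j/\sigma_j^2$,

$$G=G(\mathbf 0)+\gamma g,\qquad g=z+\kappa z^2+\psi(\mathbf x),\qquad 0\le\kappa=\frac1{2a_j}\le\frac1{128H}. \tag{6}$$

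The polynomial $\psi$ has degree at most two and nonnegative coefficients. Write $g_*=\min_Pg$. We keep a separate data structure for each nonempty block, each orientation of its axes and each choice of vertical coordinate. Every point belongs to $b^{O(1)}$ of these structures.

**Windows.** Each structure has a width parameter $C\ge1$. A *$\tau$-window* for $g$ is a pair $(c,X)$ with $c\le g_*$ and

$$\{\mathbf p\in P:g(\mathbf p)\le g_*+\tau\}\ \subseteq\ X\ \subseteq\ \{\mathbf p\in P:g(\mathbf p)\le c+C\tau\}. \tag{7}$$

Since $N\max\rho/\min\rho\le2^{O(b)}$, there is an $L=O(b)$ such that the points with $G>\min_PG+L$ contribute at most a fraction $2^{-\ell}$ to (5). Let $\tau_1$ be the power of two in $[L/\gamma,2L/\gamma)$.

On a $\tau_1$-window we have $0\le\gamma(g-c)\le2CL$. Hence a Taylor polynomial of degree $O(Cb)$ approximates $e^{-\gamma(g-c)}$ there with relative error $2^{-\ell}$. Together with Lemma 1, this gives (5) from the moments of $X$ and the single factor $e^{-G(\mathbf 0)-\gamma c}$. Moments of degree $(Cb)^{O(1)}$ suffice, here and below.

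It remains to find a $\tau_1$-window. The points will be organized in a tree of height $O(b)$, with $P_u$ denoting the points under node $u$. Call a window *accessible* if, for any node $u$, the moments of $X\cap P_u$ can be retrieved in time $(Cb)^{O(1)}$.

**Lemma 2.** *An accessible $2\tau$-window yields a number $c_\tau\in[g_*-\tau,g_*]$ and a test that declares certain nodes $\tau$-live. Both take time $(Cb)^{O(1)}$. With $f_\tau=g-c_\tau$, which is nonnegative on $P$, the following hold.*

*(a) A node containing a point with $g\le g_*+\tau$ is $\tau$-live. Every such point has $f_\tau\le2\tau$.*

*(b) Every $\tau$-live node contains a point with $f_\tau\le3\tau$.*

*Proof.* Let $(c,X)$ be the window and put $A=c+2C\tau$, so that $0\le A-g\le2C\tau$ on $X$. Choose $k=O(Cb)$ with $N^{1/k}\le1+1/(4C)$. If $X\cap P_u$ is nonempty, its moments give

$$\Sigma_u=\sum_{X\cap P_u}(A-g)^k.$$

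The number $\Sigma_u^{1/k}$ exceeds $\max_{X\cap P_u}(A-g)$ by an amount between $0$ and $\tau/2$. Round it up to a multiple of $\tau/2$ by comparing $k$-th powers, and subtract the result from $A$. This gives a number $m_u$ with

$$m_u\le\min_{X\cap P_u}g\le m_u+\tau.$$

Put $c_\tau=m_{\mathrm{root}}$. Declare $u$ live if $X\cap P_u\ne\emptyset$ and $m_u\le c_\tau+2\tau$. Since $X$ contains all points with $g\le g_*+\tau$, the claims follow. $\square$

Fix a power of two $\tau_0=2^{O(b)}$ that exceeds $g$ and $\tau_1$ for all blocks and predictions. For $\tau\ge\tau_0$, the conclusions of Lemma 2 hold with $c_\tau=0$ and all nonempty nodes live.

An evaluation runs through $O(b)$ *rounds* $\tau=\tau_0,\tau_0/2,\dots,\tau_1$. Round $\tau$ uses the liveness test to build an accessible $\tau$-window $(c_\tau,X)$. Lemma 2 then supplies the test for the next round. The algorithms below differ only in how they carry out a round.

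### Efficient Algorithm for Two Objectives

For $m=2$, use the binary tree of dyadic subintervals of the horizontal side of the block. A leaf contains at most one point. The algorithm rests on the following lemma, which is proved in the next subsection.

**Lemma 3.** *Let $v$ be a node, and let $w_1,\dots,w_{17}$ be the siblings of distinct nodes on the path from the root to $v$, possibly including $v$. Let $f$ and $f'$ be functions of the form*

$$z+\kappa z^2+\psi(x),\qquad 0\le\kappa\le1/(128H),$$

*with $\psi$ of degree at most two and nondecreasing for $x\ge0$. Suppose that both are nonnegative on $P$, and that both have minimum at most $t$ on every $P_{w_i}$. Then $f\le2f'+126t$ and $f'\le2f+126t$ on $P_v$.*

**One round.** Search down from the root through $\tau$-live nodes. Each node carries a list of *witnesses*, which is empty at the root. At a node $v$, do the first of the following steps that applies.

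1. If the list has 17 entries, look up the key $(\tau,v,\text{list})$ in a dictionary that is kept across evaluations. If the key is absent, scan $P_v$ and store under it the set
$$Z=\{\mathbf p\in P_v:f_\tau(\mathbf p)\le382\tau\},$$
sorted by $x$, with the moments of all its prefixes. Add the stored set to $X$.
2. If $v$ is a leaf, add its point to $X$.
3. Otherwise pass the list to each live child. If both children are live, each also receives the other as a new witness.

*Proof of Theorem 1.* We first check (7) with $C=1142$. A point with $g\le g_*+\tau$ has only live ancestors. It is therefore either added in Step 2 or lies in a node $v$ treated in Step 1.

In the second case, let $f'$ be the function that created the stored set $Z$, possibly in an earlier evaluation. The same 17 witnesses were $\tau$-live for $f'$ and for $f_\tau$. So Lemma 3 applies with $t=3\tau$, and on $P_v$ we obtain

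$$f_\tau\le2\tau\ \Rightarrow\ f'\le382\tau,\qquad\qquad f'\le382\tau\ \Rightarrow\ f_\tau\le1142\tau.$$

The first implication puts the point in $Z$. The second gives the outer inclusion in (7) for $Z$. Points added in Step 2 have $f_\tau\le3\tau$.

The search branches at most 17 times along any path. It therefore visits $O(b)$ nodes, and $X$ is a disjoint union of at most $2^{17}$ sorted lists. Binary search and prefix moments make $X$ accessible. Apart from the creation of entries, an evaluation thus takes time $b^{O(1)}$.

For a given node $v$ there are only $O(b^{18})$ keys, because a key is determined by $\tau$ and by 17 levels on the path to $v$. Each entry is created at most once, in time $|P_v|b^{O(1)}$. Each point lies in $O(b)$ nodes of each of $b^{O(1)}$ structures. All entries together cost $nb^{O(1)}$, whatever the number of evaluations.

Finally, $c_\tau$ is a multiple of $\tau/2$ of absolute value $2^{O(b)}$. All moments and coefficients are therefore rationals with $b^{O(1)}$ bits, once powers of $\sqrt{2\pi}$ are factored out. The remaining exponentials and the final sums can be computed in floating-point arithmetic with $O(b)$ bits for mantissa and exponent. This gives the bound on bit operations. $\square$

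### Details of the Comparison

*Proof of Lemma 3.* Write $f=z+\kappa z^2+\psi$ and $f'=z+\kappa'z^2+\psi'$. The primes are labels, not derivatives.

*Step 1: a point where both functions are small.* We claim that each witness $w$ yields a real point $(\xi,\eta)$, with $\xi$ in the convex hull of $w$ and $0\le\eta\le H$, at which $0\le f,f'\le t$.

Take $\mathbf p=(x_1,z_1)$ and $\mathbf p'=(x_2,z_2)$ in $P_w$ with $f(\mathbf p)\le t$ and $f'(\mathbf p')\le t$. By symmetry, assume $x_1\le x_2$. The function $\underline f=\min(f,f')$ is continuous and nondecreasing in $x$, and it has slope at least one in $z\ge0$.

For $\xi\in[x_1,x_2]$, let $\eta(\xi)$ be the least $\eta\ge0$ with $\underline f(\xi,\eta)\ge0$. This function is continuous. It is at most $z_1$, because $\underline f(\xi,z_1)\ge\underline f(\mathbf p)\ge0$.

Along its graph we have $0\le\underline f\le t$. Indeed, either $\underline f=0$, or $\eta(\xi)=0$ and $\underline f(\xi,0)\le\underline f(\mathbf p')\le t$. The graph is thus covered by the closed sets $\{f\le t\}$ and $\{f'\le t\}$. The first contains its left end, since $\eta(x_1)\le z_1$. The second contains its right end, since $\eta(x_2)\le z_2$. As the graph is connected, the two sets meet on it.

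*Step 2: interpolation.* At least nine witnesses lie on the same side of $v$, say on the right; the other case is symmetric. From left to right their lengths at least double. Take the first, third, fifth, seventh and ninth, rename them $w_1,\dots,w_5$, and let $(\xi_i,\eta_i)$ be their points from Step 1.

For $x\in v$ and $i<j$,

$$0\le\xi_i-x\le2|w_i|\le\xi_j-\xi_i.$$

The middle inequality holds because $x$ and $\xi_i$ both lie in the parent of $w_i$. The last holds because a skipped witness lies between $w_i$ and $w_j$. It follows that $\xi_j-x\le2(\xi_j-\xi_i)$.

The $i$-th Lagrange basis polynomial for $\xi_1,\dots,\xi_5$ therefore has absolute value at most $2^{5-i}$ at $x$. Hence every polynomial $W$ of degree at most four satisfies

$$|W(x)|\le31\max_i|W(\xi_i)|\qquad(x\in v). \tag{8}$$

*Step 3: eliminating $z$.* Put $\delta=\kappa-\kappa'$, so that $f-f'=\delta z^2+\psi-\psi'$.

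If $|\delta|H^2\le t$, then $|\psi-\psi'|\le2t$ at every $\xi_i$. By (8), $|f-f'|\le63t$ on $P_v$, which suffices.

Otherwise define

$$q=\frac{\kappa'\psi-\kappa\psi'}{\delta},\qquad W=\delta q^2+\psi-\psi'.$$

These are polynomials in $x$ of degree at most two and four. Direct expansion gives

$$\kappa f'-\kappa'f=\delta(z-q),\qquad f-f'=W+(\kappa f'-\kappa'f)(z+q). \tag{9}$$

Wherever $f,f'\ge0$, we have $|\kappa f'-\kappa'f|\le\max(f,f')/(128H)$. At $(\xi_i,\eta_i)$, the first identity and $|\delta|>t/H^2$ give $|\eta_i-q(\xi_i)|\le H$. So $|q(\xi_i)|\le2H$, and the second identity gives $|W(\xi_i)|\le2t$.

By (8), $|q|\le62H$ and $|W|\le62t$ on $v$. Now (9) yields

$$|f-f'|\le62t+\tfrac{63}{128}\max(f,f')\quad\text{on }P_v,$$

and both inequalities follow. $\square$

### Changing Fronts and More Objectives

An entry of the previous algorithm depends on witnesses outside its node, so a single update can invalidate many entries. We now use trees of large constant degree, in which an entry depends only on the points under its own node.

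**Comparing two functions.** Let $f$ be a function of the form (6), shifted by a constant. Continue it with slope one in $z$ outside $[0,H]$. Its slope in $z$ then lies in $[1,2]$ everywhere, so it has a unique zero $z_f(\mathbf x)$ on each vertical line. This zero is continuous in $\mathbf x$. Wherever $f\ge0$,

$$f/2\le z-z_f(\mathbf x)\le f. \tag{10}$$

For two such functions and $t>0$, define the *range*

$$\Omega=\{\mathbf x\in\mathbb R^{m-1}:|z_f(\mathbf x)-z_{f'}(\mathbf x)|\le3t\}.$$

By quantifier elimination, $\Omega$ is defined by polynomials whose number and degree are bounded in terms of $m$.

**Lemma 4.** *Let $f,f'\ge0$ on a point set whose base points lie in a connected set $\Delta$. Suppose that both functions have minimum at most $3t$ on these points. Then $\Delta$ meets $\Omega$. If $\Delta\subseteq\Omega$, then $f\le2f'+6t$ and $f'\le2f+6t$ on these points.*

*Proof.* At a point with $f\le3t$, (10) gives $z_{f'}\le z\le z_f+3t$. Likewise, $z_f\le z_{f'}+3t$ at a point with $f'\le3t$. By connectedness, $z_f-z_{f'}$ takes a value in $[-3t,3t]$ on $\Delta$. If $\Delta\subseteq\Omega$, then

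$$f\le2(z-z_f)\le2(z-z_{f'})+6t\le2f'+6t,$$

and symmetrically for $f'$. $\square$

**The trees.** A set *crosses* another if it meets it without containing it. For a large constant $K$, we need a tree with the following properties.

- Its degree is bounded, and its height is at most $\log_KN+O(1)$.
- Each leaf holds the points above one base point.
- The base points under each non-root node lie in a connected semialgebraic *cell* of constant description complexity.
- The nodes have weights $\omega_v\ge1$ that do not increase downwards. For every range, the children of $v$ whose cells it crosses have total weight at most $\omega_v/2$.

For $m=2$, take a B-tree with degrees between $K$ and $2K$, apart from the root, and use intervals as cells. A range has at most $k_0$ boundary points, where $k_0$ is an absolute constant. It therefore crosses at most $k_0$ sibling cells. Put $\omega_v=(2k_0)^{\mathrm{height}(v)}$, which is $O(N^\varepsilon)$ for large $K$.

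For $m\ge3$ we use the following theorem of Matoušek and Patáková [13].

> Fix $d\ge2$, a degree bound and a constant $K>1$. Any $n$ points in $\mathbb R^d$ can be partitioned, in expected time $O(n)$, into $K^{O(1)}$ exceptional points and $K^{O(1)}$ classes. Each class comes with a connected semialgebraic cell of constant description complexity that contains it. The classes form $d$ groups, with associated numbers $K_1,\dots,K_d\ge K$. Each class of group $i$ has at most $n/K_i$ points. The zero set of any polynomial within the degree bound crosses $O(K_i^{1-1/d})$ cells of group $i$, where the implied constant does not depend on $K$.

Apply this recursively to the distinct base points, with $d=m-1$. Exceptional points, and sets of at most $K$ base points, are split into leaves. The cell of a leaf is a single point and is never crossed.

If $v$ has $n_v$ base points, put $\omega_v=n_v^\nu$ with $\nu=1-1/d+\varepsilon$. We may assume $\nu\le1$. If a range crosses a connected cell, so does the zero set of one of its defining polynomials. The crossed children of $v$ thus have total weight

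$$\sum_iO(K_i^{1-1/d})(n_v/K_i)^\nu=O(K^{-\varepsilon})\,\omega_v,$$

which is at most $\omega_v/2$ for large $K$.

**One round.** Put $C_h=2\cdot40^h$. For a node $v$ of height $h$ and a power of two $t\ge\tau$, the procedure $\mathrm{Collect}(v,t)$ returns a set $X$ with

$$\{\mathbf p\in P_v:g\le g_*+t\}\subseteq X\subseteq\{\mathbf p\in P_v:f_t\le C_ht\}. \tag{11}$$

Round $\tau$ calls $\mathrm{Collect}(\mathrm{root},\tau)$. The functions $f_t$ and the liveness tests for $t>\tau$ are kept from earlier rounds, or are the trivial ones if $t\ge\tau_0$.

At a leaf, the procedure returns the points with $f_t\le2t$. They form a prefix in vertical order, so their moments are found by binary search among stored prefix moments. At any other node $v$ it proceeds as follows.

1. Determine the set $S$ of $t$-live children.
2. If $v$ has no entry with key $(t,S)$, create one. It stores $f_t$ and the sets $X_w=\mathrm{Collect}(w,16t)$ for all $w\in S$.
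3. Let $f'$ and $X_w$ be the contents of the entry, and form $\Omega$ from $f_t$, $f'$ and $t$. For each $w\in S$, take $X_w$ if the cell of $w$ lies in $\Omega$. Otherwise take $\mathrm{Collect}(w,t)$. Return the union.

The containment test has constant size and takes constant time. A returned set is an immutable record, consisting of its moments and pointers to the records of its parts. The resulting window is accessible by following pointers. When a node is created, or anything in its subtree changes, all its entries are discarded.

*Proof of Theorems 2 and 3.* We prove (11) by induction on $h$. Leaves are immediate. Children outside $S$ contain no required point, by Lemma 2(a). It remains to consider a stored set $X_w$ that is taken in Step 3.

Let $g'$ and $c'_t$ belong to the evaluation that created the entry, so that $f'=g'-c'_t$. At that time, $g'_*-t\le c'_t\le g'_*$ and $c'_{16t}\le g'_*$. The induction hypothesis at scale $16t$ therefore gives

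$$\{\mathbf p\in P_w:f'\le16t\}\subseteq X_w\subseteq\{\mathbf p\in P_w:f'\le(16C_{h-1}+1)t\}.$$

Also, $f'$ is nonnegative on $P_w$ and has minimum at most $3t$ there. These statements involve only $f'$ and points under $v$. They remain true for as long as the entry exists, so Lemma 4 applies.

A required point has $f_t\le2t$, hence $f'\le10t$, and it lies in $X_w$. On $X_w$ we have $f_t\le(32C_{h-1}+8)t\le C_ht$. This proves (11).

The window width is $C=O(N^{\log_K40})$, where for a changing front we use $n+1$ in place of $N$. Each call takes time $(Cb)^{O(1)}$ apart from its recursive calls. For large $K$ this is $O(N^\varepsilon)b^{O(1)}$.

Next we count calls. By Lemma 4, Step 3 recurses only into children whose cells $\Omega$ crosses. By induction, a call at $v$ and its chains of Step 3 recursions comprise at most $1+2(\omega_v/2)\le2\omega_v$ calls. Every call belongs to such a family, started either by a round or by Step 2. A round is thus charged $O(\omega_{\mathrm{root}})$ calls, and the creation of an entry at $v$ is charged $O(\omega_v)$ calls.

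The scale $t$ never exceeds $\tau_0$ by more than a factor $16^{\mathrm{height}}$, and it is at least $2^{-O(b)}$. So it takes $O(b)$ values. Since the degree is bounded, a node has $O(b)$ possible keys.

For a fixed front and $m\ge3$, we have $\omega_{\mathrm{root}}\le N^\nu$ and $\sum_v\omega_v=O(Nb)$. Building the tree and the prefix moments takes expected time $N^{1+\varepsilon}b^{O(1)}$. Summing over all structures, and reducing $\varepsilon$ by a constant factor, proves Theorem 3.

For a changing bicriteria front, an update adds at most three points to $P^\pm$, and every point that is removed was added earlier. This gives $O(U+1)$ point changes in total. Each affects $O(b)$ nodes in each of $b^{O(1)}$ B-trees. Each affected node can create $O(b)$ entries before it is affected again, at $O(n^\varepsilon)$ calls per entry. The moments of whole blocks are maintained by addition and subtraction. Reducing $\varepsilon$ again proves Theorem 2. $\square$

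## Numerical Example

Take the front $Y=\{(3,1),(2,1.5),(1,2.5)\}$ and the reference point $(4,4)$ from [6]. Choose $\mu=(3.5,3.5)$ and $\sigma=(1/32,1/32)$. After scaling by 32, all inputs are integers of at most eight bits.

The points of $P^+$ are $(4,1)$, $(3,1.5)$, $(2,2.5)$ and $(1,4)$. Their leading exponents $G$ are $3200$, $2176$, $1664$ and $3200$. At the points of $P^-$, the exponents are at least $3200$. The third corner dominates the sum, and in the original units

$$\mathrm{EHVI}\approx\frac{R(48)R(32)}{2048\,\pi}\,e^{-1664}\approx1.4\cdot10^{-733}.$$

An absolute error guarantee would need more than 2400 binary places to determine the first digit. Halving both standard deviations adds one input bit and roughly quadruples that number. The bounds of Theorems 1–3 depend only on the bit length, and not on how far in the tail the value lies.

## Application Notes and Further Reading

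The relative error bound gives $\ln\mathrm{EHVI}$ with absolute error $O(2^{-b})$ whenever the EHVI is positive. This is the quantity used by logarithmic acquisition functions [1]. It also ensures that the candidate with the largest computed value is optimal among those evaluated, up to a factor $1+O(2^{-b})$, even if all values are tiny.

The results are asymptotic, and the algorithms have not been implemented. The constants and the powers of $b$ are large, so the formulas of [6, 16] remain the practical choice for small fronts. The cost of obtaining $\mu$ and $\sigma$ from the surrogate model is not included.

## Summary and Outlook

For independent Gaussian predictions and $b$-bit fixed-point inputs, the linear cost of the bicriteria EHVI has to be paid only once per front. Each evaluation then takes amortized time polynomial in $b$ and has relative error at most $2^{-b}$. Up to such factors, changing bicriteria fronts cost $n^\varepsilon$ per operation. Three objectives cost $n^{1/2+\varepsilon}$ per evaluation, after an expected total setup cost of $n^{1+\varepsilon}$. Hopcroft's problem is a barrier to lowering the exponent $1/2$ at this setup cost.

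It remains open whether Theorem 1 can be made worst-case per evaluation with near-linear preprocessing, and whether the factor $n^\varepsilon$ in Theorem 2 can be removed. For three objectives and $Q=n$, a gap remains between the exponent $3/2$ obtained here and the exponent $4/3$ of Hopcroft's problem. Correlated objectives are not covered.
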